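# On Block MDPs with Adversarial Corruption and the Regret Exponent of Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in block MDPs whose observations can be adversarially corrupted. To every finite latent MDP we attach a *decoding depth* $m\in\{2,3,\dots\}\cup\{\infty\}$, computed by a simple pruning procedure. We propose an algorithm, Corruption Robust Bootstrapped Decoding (CR-BD), with regret $\tilde O\big((L+C)^{1-1/m}K^{1/m}\big)$. Here $K$ is the number of episodes, $L$ is the logarithm of the size of the decoder class, $C$ is the known corruption level, and the constants depend on the latent MDP. The algorithm does not know the latent MDP. For every latent MDP of finite depth we prove a nearly matching lower bound, which holds even for algorithms that know it. Every depth occurs at horizon two, so the regret exponents of decoding are exactly $1/2,1/3,1/4,\dots$ and $0$. As an application, we show that the additive $\sqrt K+C$ guarantee of tabular MDPs survives rich observations if and only if the depth is infinite.

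## 1. Introduction

In many reinforcement learning (RL) problems the agent sees images or text, while a small hidden state governs the environment. The block Markov decision process (block MDP) of Du et al. (2019) models this situation. Each observation determines the hidden state through a decoder, which the agent must learn while it acts.

Wu et al. (2021) connected this model with adversarial corruption. For tabular MDPs with $C$ corrupted observations, they proved the regret bound $\tilde O(\sqrt{SAK}+S^2A+CSA)$. Their algorithm ID-MVP then learns a decoder from about $\sqrt K$ exploratory episodes, freezes it, and counts its later mistakes as corruptions. This gives $\sqrt K$ regret in block MDPs.

That rate is optimal in the worst case, because it is already optimal for tabular MDPs. However, the tabular lower bound uses MDPs that change with $K$. On a fixed tabular MDP, the regret can be made logarithmic. So this argument does not show that the $\sqrt K$ spent on the decoder is necessary. It also does not tell us whether corruption remains additive when the rich observations themselves are corrupted. We therefore ask:

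*For a given latent MDP, how much regret must be paid for learning to decode its states, with and without corruption?*

### 1.1. Our Contributions

The expensive decoding mistakes are those that optimal play does not reveal. The agent takes a valuable state for a poorer one, plays the poorer state's action, and sees what it expected. Our main observation is that one optimal route can reveal the hidden mistakes of another. A decoder with error $1/\rho$ pays for $\rho^2$ episodes on the first route with regret $\rho$. Those episodes reduce the error on the second route to $1/\rho^2$, which pays for $\rho^3$ episodes, and so on. The decoding depth $m$ measures how long this can continue.

- We give an algorithm with regret $O_M(\beta^{1-1/m}K^{1/m})$, where $\beta=L+C+\log K$. For $m=\infty$ the regret is $O_M(\beta\log K)$. No separability assumption is needed. For polylogarithmic $\beta$, this improves the $\sqrt K$ rate on every latent MDP of depth at least three.
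- For every latent MDP of finite depth, we prove the lower bound $\Omega_M\big(\min\{K,(L/\log K+C)^{1-1/m}K^{1/m}\}\big)$, provided $L$ is at least a constant times $\log K$. Thus a corrupted step and a bit of decoder uncertainty cost the same, up to a logarithm.
- We construct latent MDPs of every depth with horizon two. A three-state example forces regret $\Omega(\sqrt{CK})$, so the additive tabular bound does not extend to block MDPs.

## 2. Related Work

**Reinforcement Learning with Corruption.** Lykouris et al. (2019) introduced corruption in episodic RL. We use the strong, observation-only adversary of Wu et al. (2021), which is the closest work. Against a weaker adversary, Wei et al. (2022) obtain $\sqrt{(1+C)K}$-type regret under low Bellman-eluder dimension. Ye et al. (2022) obtain additive dependence on corruption for classes of bounded eluder dimension, a condition that decoder classes need not satisfy.

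**Block MDPs.** Du et al. (2019) learn decoders by regressing on backward probability vectors. Misra et al. (2020) introduce kinematic inseparability, and our relation $\to_W$ is a one-sided version of it, restricted to part of the MDP. General regret bounds have order $\sqrt K$ (Dong et al., 2020; Wu et al., 2021). Faster rates are known under conditions on the function class or the features (Foster et al., 2021; Zhang et al., 2021). Amortila et al. (2024) ask which classes of latent dynamics remain learnable from rich observations. We are not aware of earlier work that determines the regret exponent of each latent MDP.

**Apple Tasting and Partial Monitoring.** Our depth-two example is a stochastic form of apple tasting (Helmbold et al., 2000), whose realizable rates are $1$, $\sqrt K$ and $K$ (Raman et al., 2023). Finite partial monitoring games have exponents $0,1/2,2/3,1$ (Bartók et al., 2014), and infinite games realize every exponent in $(1/2,1)$ (Lattimore, 2022). The new exponents here lie between $0$ and $1/2$.

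## 3. Preliminaries

### 3.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for a standard basis vector. The symbols $O_M,\Omega_M,\Theta_M$ hide constants that depend only on the latent MDP $M$. These constants do not depend on $K$, $C$, the decoder class or the emissions.

### 3.2. Problem Formulation

The latent MDP $M$ has $A$ actions and $S$ states in layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. A *pair* $z=(s,a)$ produces a reward from $R(z)$ and, independently, a next state from $p(\cdot|z)$. We write $O(z)=R(z)\otimes p(\cdot|z)$ for this outcome law. The state after step $H$ is a dummy symbol. Rewards lie in a known finite set $\mathcal R\subset[0,1]$ and sum to at most $1$ in each episode. The optimal value functions are $V^*$ and $Q^*$.

In state $t$ the agent sees a context $x\sim q(\cdot|t)$, whose law we denote by $\mathbb P_t$. A decoder $f^*$ recovers $t$ from $x$. It belongs to a known class $\mathcal F$ of layer-preserving maps with $\log|\mathcal F|\le L$.

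After each action, the adversary sees the whole past, including the true reward and next context. It may show the agent another reward in $\mathcal R$ and another context of the same layer. It may do so in at most $C$ steps, where $C$ is known. It changes neither the true state nor the reward earned. We define
$$\mathrm{Regret}(K)=KV^*(s_1)-\mathbb E[\text{total true reward}].$$
The minimax regret of $M$ is
$$\mathrm{Reg}_M(K,L,C)=\sup_{\mathcal F:\ \log|\mathcal F|\le L}\ \inf_{\text{algorithm}}\ \sup_{f^*\in\mathcal F,\ q,\ \text{adversary}}\mathrm{Regret}(K),$$
where the context space is arbitrary and the algorithm may know $M$.

Delete the unreachable states. Call two states $s,t$ of a layer *inseparable* if $p(s|\cdot)$ and $p(t|\cdot)$ are proportional and $O(s,a)=O(t,a)$ for all $a$. Merging inseparable states gives the *reduced* MDP.

This does not change $\mathrm{Reg}_M$. Within a merged class, the state is drawn with fixed weights and does not affect the future. So a block MDP over $M$ is also one over the reduced MDP. Conversely, one can append an independent uniform tag to each context and use it to split each class with those weights. From now on $M$ is reduced. We close $\mathcal F$ under merging and renaming of labels, which adds $O_M(1)$ to $L$, so the agent need not know which states were merged.

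### 3.3. Decoding Depth

For a set $W$ of pairs, let $W(s)=\{a:(s,a)\in W\}$ and $\mathcal S(W)=\{s:W(s)\neq\emptyset\}$. Call $W$ *closed* if every non-dummy successor of a pair in $W$ lies in $\mathcal S(W)$, and every state of $\mathcal S(W)\setminus\{s_1\}$ is such a successor. Unions of closed sets are closed, so every set $U$ has a largest closed subset, $\mathrm{trim}(U)$.

Let $W$ be closed, let $s\in\mathcal S(W)$, and let $t$ be in the same layer. We write $s\to_W t$, meaning that $t$ can pass for $s$ on $W$, if

1. for some $\kappa>0$, $p(t|z)=\kappa\,p(s|z)$ for all $z\in W$; and
2. $O(t,a)=O(s,a)$ for all $a\in W(s)$.

**Definition 1.** Let $W_0$ be the set of all pairs, and let $W_1=\mathrm{trim}\{(s,a):Q^*(s,a)=V^*(s)\}$. Write $\to_j$ for $\to_{W_j}$. For $j\ge1$, put
$$D_j=\{s\in\mathcal S(W_j):\ s\to_j t\text{ for some }t\text{ with }V^*(t)>V^*(s)\},$$
$$W_{j+1}=\mathrm{trim}\{(s,a)\in W_j:\ s\notin D_j\}.$$
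The *decoding depth* is $m=\min\{j:W_j=\emptyset\}$, with $m=\infty$ if there is no such $j$.

Since $W_1\ne\emptyset$, we have $m\ge2$. The next lemma says that mistakes which are invisible on $W_j$ are harmless on $W_{j+1}$.

**Lemma 1.** *Let $j\ge0$, $t\in\mathcal S(W_{j+1})$ and $s\to_j t$. Then $s\to_{j+1}t$. Moreover, every $a\in W_{j+1}(s)$ is optimal at $t$, and all non-dummy successors of $(t,a)$ lie in $\mathcal S(W_{j+1})$.*

*Proof.* If $t=s_1$, then $s=t$. Otherwise $t$ is a successor of a pair in $W_{j+1}$, and by condition 1 so is $s$. Thus $s\in\mathcal S(W_{j+1})$, and both conditions restrict to $W_{j+1}$. The claim on successors follows from condition 2.

If $j=0$, then $s=t$ because $M$ is reduced, so $a$ is optimal. If $j\ge1$, then $s\notin D_j$, so $V^*(t)\le V^*(s)=Q^*(s,a)=Q^*(t,a)$. ∎

## 4. Corruption Robust Bootstrapped Decoding

We now present CR-BD (Algorithm 1). It first learns a coarse decoder, and then refines it on $W_0,W_1,\dots$ in batches of growing length.

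For $j<m$, let $\pi_j$ be the policy that plays uniformly from $W_j(s)$. Let $b_j(t)$ be the law of the previous pair, given that $\pi_j$ reaches $t\ne s_1$. Set $b_j(t)=0$ for $t\notin\mathcal S(W_j)$. Define the *signature*
$$\phi_j(t,a)=\big(b_j(t),\,O(t,a)\big).$$
Every pair of $W_j$ has positive probability under $\pi_j$. Hence, for $t\in\mathcal S(W_j)\setminus\{s_1\}$,
$$s\to_j t\iff W_j(s)\ne\emptyset\ \text{ and }\ \phi_j(s,a)=\phi_j(t,a)\ \text{ for all }a\in W_j(s).\tag{1}$$

Call $\mu,\gamma\in(0,1]$ *valid* if two conditions hold for all $j<m$. First, $\pi_j$ reaches each state of $\mathcal S(W_j)$ with probability at least $\mu$. Second, each nonzero distance $\|\phi_j(s,a)-\phi_j(t,a)\|$ within a layer is at least $\gamma$. Put $\eta=\mu\gamma/(300H)$.

**Warm-up.** Let $\xi=(\log(K/\beta))^{-1/2}$, and play uniformly at random for $\lceil\beta/\xi^2\rceil$ episodes. For $g\in\mathcal F$, put $Z_h^g=(g(x_h),a_h)$ and
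$$J(g)=\sum_{h=1}^H\Big[I(Z^g_h;r_h)+I\big(Z^g_h;g(x_{h+1})\big)\Big],$$
where $I$ is mutual information. This objective follows Brown et al. (1992).

Choose $\bar g$ to maximize $\hat J(g)-\sqrt\xi\,|g|$, where $\hat J$ is the plug-in estimate and $|g|$ is the number of labels that $g$ uses. Form the empirical MDP on these labels. From it, compute the sets $W_j$, the signatures $\hat\phi_j$, and the largest valid $\mu,\gamma$, treating quantities smaller than $\xi^{1/4}$ in absolute value as zero. Then halve $\mu$ and $\gamma$.

**Lemma 2.** *If $K/\beta$ exceeds a constant depending on $M$, then with probability at least $1-1/K$ the following hold after renaming labels.*

- *The computed $m$ and $W_j$ are correct.*
- *The computed $\mu,\gamma$ are valid and are $\Omega_M(1)$.*
- *$\|\hat\phi_j(t,a)-\phi_j(t,a)\|\le\gamma/8$ and $\mathbb P_t[\bar g(x)\ne t]\le\eta$ for all $j,t,a$.*

**Regression.** A *menu* $\mathcal B$ assigns a nonempty action set to each context. The routine $\mathrm{Fit}(\mathcal B,N)$ plays $N$ episodes, choosing each action uniformly from $\mathcal B(x)$. For each layer $h\ge2$ it forms the target
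$$y=\big(e_{(\bar g(x_{h-1}),a_{h-1})},\ e_{(r_h,\bar g(x_{h+1}))}\big).$$
For each action $a$, it regresses $y$ on $x_h$ by least squares, using the episodes with $a_h=a$. The regression class is $\{\psi\circ f:f\in\mathcal F\}$, where $\psi$ maps states into the product of the two simplices. The result is $\hat u(x,a)$.

As in co-training (Blum & Mitchell, 1998), noisy labels of the neighboring steps suffice, because their noise is independent of $x_h$ given the state and action.

For a large absolute constant $c$, the parameters are
$$\Lambda=\frac{cS^2A^2(A+|\mathcal R|)\beta}{\mu\gamma^2\eta},\qquad n=\begin{cases}m&m<\infty,\\ \lceil\log_2K\rceil&m=\infty,\end{cases}$$
$$\rho=\max\{2,(K/\Lambda)^{1/n}\},\qquad N_j=\lceil\Lambda\rho^{j+1}\rceil,\qquad \epsilon_j=\eta\rho^{-(j+1)}.$$

**Lemma 3.** *Assume the conclusions of Lemma 2. Suppose $\mathbb P_t[\mathcal B(x)\ne W_j(t)]\le6\eta$ for all $t\in\mathcal S(W_j)$, and $N_j\le K$. With probability at least $1-K^{-2}$, the output of $\mathrm{Fit}(\mathcal B,N_j)$ satisfies, for all $t\in\mathcal S(W_j)\setminus\{s_1\}$,*
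$$\mathbb P_t\big[\exists a\in\mathcal B(x):\ \|\hat u(x,a)-\phi_j(t,a)\|>\gamma/4\big]\le\epsilon_j/2.$$

Each round has two batches. The first uses only the actions recommended by the current labels, and flags the contexts that contradict their labels. The second tries every action on the flagged contexts. This is affordable because they are rare.

> **Algorithm 1: CR-BD**
>
> **Input:** $K$, $C$, $\mathcal F$.
>
> **Phase 1.** Run the warm-up and set $g\leftarrow\bar g$.
>
> **Phase 2.** For $j=0,\dots,n-2$:
>
> 1. Let $\mathcal B(x)=W_j(g(x))$, or all actions if this set is empty. Let $\hat u\leftarrow\mathrm{Fit}(\mathcal B,N_j)$.
> 2. Flag a context $x$ of a layer $h\ge2$ if $W_j(g(x))=\emptyset$, or if $\|\hat u(x,a)-\hat\phi_j(g(x),a)\|>\gamma/2$ for some $a\in W_j(g(x))$.
> 3. Let $\mathcal B'$ allow all actions on flagged contexts and equal $\mathcal B$ elsewhere. Let $\hat u'\leftarrow\mathrm{Fit}(\mathcal B',N_j)$.
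> 4. For flagged $x$, set $g(x)\leftarrow\arg\min_s\max_a\|\hat u'(x,a)-\hat\phi_j(s,a)\|$, where $s$ ranges over the layer of $x$.
>
> **Phase 3.** Play uniformly from $W_{n-1}(g(x))$, or from all actions if this set is empty.
>
> Stop as soon as $K$ episodes have been played.

Round $j$ lasts about $\Lambda\rho^{j+1}$ episodes, and each of them uses a suboptimal action with probability at most $\rho^{-j}$. So every round costs $O(\Lambda\rho)$. This yields the following theorem. The full proofs are in Appendix A.

**Theorem 1 (Regret upper bound of CR-BD).** *Let $M$ have depth $m$, and let $\beta=L+C+\log K$. For every decoder class, emission and adversary, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le\begin{cases}O_M\big(\beta^{1-1/m}K^{1/m}\big)&m<\infty,\\[2pt] O_M(\beta\log K)&m=\infty.\end{cases}$$

Phase 2 makes at most $2nHA$ calls to a least squares oracle. Under the reachability and separability assumptions of Wu et al. (2021), Phase 1 can use the same oracle (Appendix A.2).

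## 5. Lower Bounds

We next show that the exponent in Theorem 1 cannot be improved for any latent MDP.

**Theorem 2.** *Let $M$ have finite depth $m$. If $K$ exceeds a constant depending on $M$ and $L\ge S\log(200SK)$, then*
$$\mathrm{Reg}_M(K,L,C)\ge\Omega_M\Big(\min\Big\{K,\ \big(L/\log K+C\big)^{1-1/m}K^{1/m}\Big\}\Big).$$
*If also $L\le C\le K$, then $\mathrm{Reg}_M(K,L,C)=\Theta_M(C^{1-1/m}K^{1/m})$.*

Appendix B contains the proof, whose idea is as follows. For each $s\in D_j$, a fraction of about $\rho^{-j}$ of the contexts that look like $s$ secretly belong to a better state. The agent can find them only by leaving $W_j$. Until it does, it pays about $\rho^{-j}$ for each visit to $s$.

So an agent with regret of order $\rho$ can leave $W_1$ about $\rho$ times, $W_2$ about $\rho^2$ times, and so on. Every episode leaves $W_m=\emptyset$, which forces $\rho^m\gtrsim K$.

Each level uses two known devices: hiding one unusual context among many, as in Foster et al. (2021), and masking the first informative samples, as in Wu et al. (2021). The new step is to make all the levels hold at once.

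## 6. Application to Specific Latent MDPs

We first show that every exponent occurs.

**Proposition 1.** *For each $m\ge2$ there is a latent MDP of depth $m$ with $H=2$, $S=2m-1$ and $A=m$.*

*Proof.* The second layer has states $u_i,v_i$ for $1\le i\le m-1$. There, action $a_0$ pays $0$ at $u_i$ and $1$ at $v_i$, and all other actions pay $1/2$.

The first step has no reward. Action $a_0$ leads to $u_1$. For $1\le i\le m-1$, action $a_i$ leads to $u_i$, $v_i$ and $u_{i+1}$ with probability $1/3$ each, where $u_m$ means $u_{m-1}$. Thus $u_i$ is reached by $a_{i-1}$ and $a_i$, while $v_i$ is reached only by $a_i$. In particular, no two states have proportional $p(s|\cdot)$.

At the start, $a_0$ has value $1/2$ and every other action has value $2/3$. Suppose $W_j(s_1)=\{a_j,\dots,a_{m-1}\}$, as is true for $j=1$. Within $W_j$, both $u_j$ and $v_j$ are reached only by $a_j$, so $u_j\to_j v_j$. For $i>j$, the state $u_i$ is still reached by two actions, so no $v_k$ can pass for it. The states $v_i$ have maximal value. Hence $D_j=\{u_j\}$, and trimming removes exactly $a_j$ from the start state. ∎

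**Proposition 2.**

1. *If $m<\infty$, then $m\le(S+1)/2$.*
2. *If every state has a unique optimal action, then $m\in\{2,\infty\}$.*
3. *If the transitions are deterministic, or if $O(s,a)\ne O(t,a)$ for all $a$ and all distinct $s,t$ in a layer, then $m=\infty$.*

*Proof.* (1) Each round removes some $s\in D_j$. By Lemma 1 it also removes the better state $t$ with $s\to_jt$. Neither is $s_1$. (2) In this case $W_1$ has no nonempty proper closed subset. (3) Distinct states violate condition 1 or condition 2, respectively, so $D_1=\emptyset$. ∎

Finally, we determine when corruption remains additive.

**Theorem 3.** *Fix $M$ and let $L=S\log(200SK)$. The following are equivalent.*

1. *$M$ has infinite depth.*
2. *$\mathrm{Reg}_M(K,L,0)$ is polylogarithmic in $K$.*
3. *$\mathrm{Reg}_M(K,L,C)\le(\sqrt K+C)\,\mathrm{polylog}(K)$ for all $C$.*

*Proof.* If $m=\infty$, Theorem 1 gives (2) and (3). If $m<\infty$, Theorem 2 gives $\Omega_M(K^{1/m})$ for $C=0$ and $\Omega_M(K^{1/2+1/(2m)})$ for $C=\lceil\sqrt K\rceil$. ∎

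The three-state MDP of Proposition 1 is reachable and separable. It has minimax regret $\Theta(\sqrt{CK})$ for $L\le C\le K$, although its decoder class has only polynomial size.

## 7. Conclusion and Future Work

We determined the regret exponent of decoding for every finite latent MDP. It is the reciprocal of the decoding depth, and corruption enters the rate in the same way as the logarithm of the size of the decoder class.

Several questions remain. First, our constants depend on $M$ and can be exponential in $H$. Depth also depends on exact equalities, so a bound that interpolates between nearby latent MDPs would be useful. We do not prove that CR-BD has a uniform $\sqrt K$ guarantee over all $M$. Second, our bounds differ by a logarithmic factor in their dependence on $L$. Third, we assume that $C$ is known.

## References

Amortila, P., Foster, D. J., Jiang, N., Krishnamurthy, A., and Mhammedi, Z. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

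Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

Brown, P. F., Della Pietra, V. J., deSouza, P. V., Lai, J. C., and Mercer, R. L. Class-based n-gram models of natural language. *Computational Linguistics*, 1992.

Dong, K., Peng, J., Wang, Y., and Zhou, Y. Root-n-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

Du, S. S., Krishnamurthy, A., Jiang, N., Agarwal, A., Dudík, M., and Langford, J. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.

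Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 2000.

Lattimore, T. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

Lykouris, T., Simchowitz, M., Slivkins, A., and Sun, W. Corruption-robust exploration in episodic reinforcement learning. arXiv:1911.08689, 2019.

Misra, D., Henaff, M., Krishnamurthy, A., and Langford, J. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

Raman, V., Subedi, U., Raman, A., and Tewari, A. Apple tasting: Combinatorial dimensions and minimax rates. arXiv:2310.19064, 2023.

Wei, C.-Y., Dann, C., and Zimmert, J. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.

Wu, T., Yang, Y., Du, S. S., and Wang, L. On reinforcement learning with adversarial corruption and its application to block MDP. *ICML*, 2021.

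Ye, C., Xiong, W., Gu, Q., and Zhang, T. Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. arXiv:2212.05949, 2022.

Zhang, W., He, J., Zhou, D., Zhang, A., and Gu, Q. Provably efficient representation selection in low-rank Markov decision processes: From online to offline RL. arXiv:2106.11935, 2021.

## Appendix A. Proof of the Upper Bound

Draw the randomness of each episode in advance. The *clean version* of an episode is what this randomness produces when the adversary does not act. The menu is fixed during a batch, so the clean versions in a batch are i.i.d. given the past. At most $C$ episodes differ from their clean versions.

### A.1. Proof of Lemma 2

**Estimating the objective.** Apply Hoeffding's inequality with a union bound over $\mathcal F$. With probability at least $1-1/K$, for all $g$ and $h$, the observed empirical law of $(Z^g_h,r_h,g(x_{h+1}))$ is within $O_M(\xi)$ of the true law. This includes the error from corruption, which is at most $\xi^2$.

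Continuity of entropy on a finite alphabet gives $|\hat J(g)-J(g)|=O_M(\xi\log(1/\xi))$. This is below $\sqrt\xi/3$ when $\xi$ is small. By data processing, every term of $J(g)$ is at most the corresponding term of $J(f^*)$. Comparing the penalized objectives of $\bar g$ and $f^*$ gives
$$|\bar g|\le|f^*|,\qquad J(f^*)-J(\bar g)=O_M(\sqrt\xi).\tag{2}$$

**Recovering the labels.** Let $\Gamma(u|t)=\mathbb P_t[\bar g(x)=u]$ and $Z_h=(s_h,a_h)$. For distinct $t,t'\in\mathcal S_h$, define the overlap $o=\sum_u\min\{\Gamma(u|t),\Gamma(u|t')\}$.

Suppose $p(t|\cdot)$ and $p(t'|\cdot)$ are not proportional. Then $Z_{h-1}$ has different laws given $t$ and given $t'$. Data processing and the chain rule give
$$J(f^*)-J(\bar g)\ge I(Z_{h-1};s_h\mid\bar g(x_h))=\sum_{v,u}\mathbb P(s_h=v)\,\Gamma(u|v)\,\mathrm{KL}\big(P_{Z_{h-1}|s_h=v}\,\big\|\,P_{Z_{h-1}|\bar g(x_h)=u}\big).$$
By Pinsker's inequality and the triangle inequality, for each $u$ the divergence is $\Omega_M(1)$ for $v=t$ or for $v=t'$. So the sum is $\Omega_M(o)$.

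Otherwise $O(t,a)\ne O(t',a)$ for some $a$, because $M$ is reduced. The same argument then applies to $I(Z_h;r_h|Z_h^{\bar g})$ or to $I(Z_h;s_{h+1}|Z_h^{\bar g})$. By (2), every overlap is $O_M(\sqrt\xi)$.

Assign each label $u$ to a state that maximizes $\Gamma(u|\cdot)$. Each state puts mass $O_M(\sqrt\xi)$ on labels assigned to other states, so it receives at least one label. Since $|\bar g|\le|f^*|$, the assignment is a bijection. Thus $\bar g$ has error $O_M(\sqrt\xi)$ at every state, and the empirical MDP is within $O_M(\sqrt\xi)$ of $M$.

**Recovering the structure.** The sets $W_j$ are determined by the signs of finitely many Lipschitz functions of $M$:

- the transition probabilities;
- the gaps $V^*(s)-Q^*(s,a)$ and the differences $V^*(t)-V^*(s)$;
- the entries of $O(s,a)-O(t,a)$;
- the minors $p(s|z)p(t|z')-p(s|z')p(t|z)$.

For small $\xi$, thresholding at $\xi^{1/4}$ recovers all these signs, including the zeros.

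There are finitely many distinct sets $W_j$. Given these sets, the reaching probabilities and signatures are locally Lipschitz in $M$, so they have error $O_M(\sqrt\xi)$. Thresholding identifies the zero distances between signatures. The halved estimates of $\mu$ and $\gamma$ are therefore valid, and are at least a quarter of the largest valid values. For small $\xi$, all errors are below $\min\{\eta,\gamma/8\}$. ∎

### A.2. Proof of Lemma 3

Fix $h\ge2$ and $a$, and consider a clean episode. Given $s_h$, the pair $(x_h,a_h)$ is independent of the past. Given $(s_h,a_h)$, the future is independent of $x_h$. Hence
$$u^*(x):=\mathbb E[y\mid x_h=x,a_h=a]=\psi_a(f^*(x))$$
for some $\psi_a$, so $u^*$ belongs to the regression class. This also holds on states outside $\mathcal S(W_j)$.

**Bias.** Couple the episode with one played by $\pi_j$. The law of $((\bar g(x_{h-1}),a_{h-1}),s_h)$ is within total variation $6H\eta$ of the law of $(Z_{h-1},s_h)$ under $\pi_j$. So each $t\in\mathcal S(W_j)\cap\mathcal S_h$ is reached with probability at least $\mu/2$.

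Conditioning on $t$, the backward part of $\psi_a(t)$ is within $24H\eta/\mu$ of $b_j(t)$ in $\ell_1$. The forward part is within $2\eta$ of $O(t,a)$. Therefore
$$\|\psi_a(t)-\phi_j(t,a)\|\le26H\eta/\mu\le\gamma/8.\tag{3}$$

**Estimation.** For $u$ in the class, put
$$X_u=\mathbf 1\{a_h=a\}\big(\|u(x_h)-y\|^2-\|u^*(x_h)-y\|^2\big).$$
The range of $y$ has diameter at most $2$. Hence $|X_u|\le4$,
$$\mathbb EX_u=\mathbb E\big[\mathbf 1\{a_h=a\}\|u(x_h)-u^*(x_h)\|^2\big],\qquad \mathbb EX_u^2\le16\,\mathbb EX_u.$$
The class has a $1/K$-net of size at most $|\mathcal F|(5K)^{S^2(A+|\mathcal R|)}$. Apply Bernstein's inequality with a union bound over the net and over $h,a$. With probability at least $1-K^{-2}$, for all $u$,
$$\mathbb EX_u\le2\bar X_u+O\big(S^2(A+|\mathcal R|)(L+\log K)/N_j\big),$$
where $\bar X_u$ is the average over the clean versions.

For the least squares fit $\hat u$, the average over the observed data is at most $0$. So $\bar X_{\hat u}\le8C/N_j$, and
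$$\mathbb EX_{\hat u}=O\big(S^2(A+|\mathcal R|)\beta/N_j\big).\tag{4}$$
Each action of $\mathcal B(x)$ is played with probability at least $1/A$. Markov's inequality gives
$$\mathbb P_t\big[a\in\mathcal B(x),\ \|\hat u(x,a)-\psi_a(t)\|>\gamma/8\big]\le\frac{128A}{\mu\gamma^2}\,\mathbb EX_{\hat u}.$$
Sum over $a$, and use (3), (4) and the choice of $N_j$. ∎

**Remark (warm-up by regression).** Suppose all states are reachable and no two have proportional $p(s|\cdot)$. For $h=2,\dots,H$, take $\lceil\beta/\xi^2\rceil$ fresh uniform episodes. Regress $e_{(\bar g(x_{h-1}),a_{h-1})}$ on $x_h$ over $\{\psi\circ f\}$, and let $\bar g$ on layer $h$ be the fitted $f$.

If the error on layer $h-1$ is $O_M(\xi^2)$, the regression function takes $|\mathcal S_h|$ values that are $\Omega_M(1)$ apart. The fit takes at most $|\mathcal S_h|$ values, and as in (4) it has mean squared error $O_M(\xi^2)$. So exactly one label lies near each true value, and the error on layer $h$ is $O_M(\xi^2)$ after renaming. The rest of Appendix A.1 is unchanged.

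### A.3. Proof of Theorem 1

If $K/\beta$ is below the constant of Lemma 2, the theorem follows from $\mathrm{Regret}(K)\le K$. Otherwise, the failure events of Lemmas 2 and 3 contribute $O_M(1)$ to the regret. We argue on their complement.

Let $\to_{-1}$ denote equality, and note that $\epsilon_{-1}=\eta$. Regard Phase 3 as round $n-1$. We claim that at the start of round $j$, for all $t\in\mathcal S(W_j)$,
$$\mathbb P_t[g(x)\not\to_{j-1}t]\le\epsilon_{j-1},\qquad \mathbb P_t[g(x)\ne t]\le\eta+\tfrac32\sum_{i=0}^{j-1}\epsilon_{i-1}\le4\eta.\tag{5}$$
For $j=0$ this is Lemma 2. Assume it for some $j\le n-2$. The first layer needs no argument.

**First batch.** By (5), Lemma 3 applies to $\mathcal B$. Call a context of $t$ *accurate* in a batch if it avoids the event in that lemma. For such a context and $a\in\mathcal B(x)$, the distance $\|\hat u(x,a)-\hat\phi_j(s,a)\|$ is at most $3\gamma/8$ if $\phi_j(s,a)=\phi_j(t,a)$. Otherwise it is at least $5\gamma/8$.

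By (1), an accurate context is flagged exactly when $g(x)\not\to_jt$. By Lemma 1 and (5),
$$\mathbb P_t[x\text{ is flagged}]\le\epsilon_{j-1}+\epsilon_j/2\le\tfrac32\epsilon_{j-1}.\tag{6}$$
Only flagged contexts are relabeled, so the second part of (5) holds for $j+1$.

**Second batch.** By (5) and (6), Lemma 3 also applies to $\mathcal B'$. Let $x$ be accurate in both batches. If it is not flagged, then $g(x)\to_jt$. If it is flagged, its new label $s$ satisfies
$$\|\phi_j(s,a)-\phi_j(t,a)\|\le\gamma/8+3\gamma/8+\gamma/4<\gamma\quad\text{for every }a.$$
So the signatures agree. In particular $b_j(s)\ne0$, and (1) gives $s\to_jt$. This proves the first part of (5) for $j+1$.

**Regret.** Consider a clean episode of round $j\ge1$. By Lemma 1, it stays in $\mathcal S(W_j)$ and uses only optimal actions until it meets a context that is flagged or has $g(x)\not\to_{j-1}f^*(x)$. This happens with probability at most $3H\epsilon_{j-1}\le\rho^{-j}$. Since $V^*\le1$, the expected regret of the episode is at most $\rho^{-j}$. The same bound is trivial for $j=0$.

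Each round of Phase 2 therefore costs at most $2N_j\rho^{-j}\le4\Lambda\rho$. Phase 3 costs at most $K\rho^{-(n-1)}\le\Lambda\rho$. Passing from clean to actual episodes adds at most $C$. Hence
$$\mathrm{Regret}(K)\le\beta\log(K/\beta)+4n\Lambda\rho+C+O_M(1).$$
We have $\Lambda=\Theta_M(\beta)$. If $m<\infty$, every term is $O_M(\beta(K/\beta)^{1/m})$. If $m=\infty$, then $\rho=2$ and $n=O(\log K)$. ∎

## Appendix B. Proof of the Lower Bound

### B.1. Construction

Let $D=D_1\cup\dots\cup D_{m-1}$, which is a disjoint union. For $s\in D_j$, put $j(s)=j$. Choose $s'$ with $s\to_js'$ and $V^*(s')>V^*(s)$, and let $\kappa_s$ be the constant in condition 1.

Take integers $d\ge1$ and $\ell\ge0$ such that $\ell=0$ or $d=1$. Set
$$B=d(\ell+1),\qquad \rho=(K/B)^{1/m},\qquad \alpha=100S,$$
$$n_s=\lceil\alpha\rho^{j(s)}\rceil,\qquad w=\frac{\min\{1,\min_s\kappa_s\}}{S+1}.$$
We will choose $d$ and $\ell$ so that $\rho\ge1$.

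Every state has one private context. Every $s\in D$ also has $d$ blocks, each consisting of $n_s$ contexts called *cells*. The *nominal state* $\lambda(x)$ of a context is the state to which it is attached.

The parameter $\theta$ selects one *secret* cell in each block, uniformly and independently. State $s$ emits each of its nonsecret cells with probability $q_s=w/(dn_s)$. State $s'$ emits each secret cell of $s$ with probability $q'_s=q_s/\kappa_s$. All remaining mass goes to the private contexts.

By the choice of $w$, these are probability distributions and $q_s,q_s'\le1/(dn_s)$. The masses of the private contexts do not depend on $\theta$. The resulting decoder class satisfies
$$\log|\mathcal F|\le Sd\log(2\alpha K).\tag{7}$$

The relation $s\to_{j(s)}s'$ gives two properties.

**(P1)** After a pair $z\in W_{j(s)}$, each cell of $s$, secret or not, appears with probability $p(s|z)q_s$.

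**(P2)** An action in $W_{j(s)}(s)$ has the same outcome law on all cells of $s$. It is suboptimal on the secret ones, since $Q^*(s',a)=V^*(s)<V^*(s')$.

An episode *probes* a cell of $s$ if that cell is emitted and the agent then plays outside $W_{j(s)}(s)$. A secret cell is *exposed* once it has been probed $\ell+1$ times.

Let $T_j$ count the episodes so far whose true trajectory uses a pair outside $W_j$, and put
$$\Phi=\sum_{j=1}^m\frac{T_j}{B\rho^j}.$$
Let $\tau_0$ be the first episode after which $\Phi\ge1$. Since $W_m=\emptyset$ and $B\rho^m=K$, we have $\tau_0\le K$. At time $\tau_0$, we have $T_j\le2B\rho^j$ for every $j$.

### B.2. The Secret Cells Stay Hidden

**Lemma 4.** *There is an adversary that corrupts at most $\ell$ episodes and has the following property. For every algorithm, with probability at least $1/2$, each $s\in D$ has fewer than $d/2$ exposed cells at time $\tau_0$.*

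*Proof for $\ell=0$.* Here there is no corruption and $B=d$. Fix $s\in D_j$ and one of its blocks. Condition on the other secrets and on the agent's randomness.

An episode *tests* a cell of this block if it probes the cell, or if the cell is emitted right after a true pair outside $W_j$. Under our conditioning, the tests are determined by the observed history. Put $r=\lceil8\rho^j\rceil$. If the secret is exposed by time $\tau_0$, then its first test is of one of three kinds.

(i) *It follows a pair outside $W_j$.* There are at most $2d\rho^j$ opportunities for this by time $\tau_0$, each with probability at most $q_s'$. So the probability is at most $2/\alpha$.

(ii) *It follows a pair in $W_j$ and is among the first $r$ tests in the block.* Consider the history up to the action of the $i$-th test, when that test follows a pair in $W_j$. By (P1) and (P2), this history has the same likelihood for every position of the secret that the first $i-1$ tests missed. So the $i$-th test is the first test of the secret with probability at most $1/(n_s-i+1)$. The total probability is at most $r/(n_s-r)\le10/\alpha$.

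(iii) *It is preceded by $r$ tests of nonsecret cells in the block.* Each of those episodes leaves $W_j$, and an episode tests at most one cell of $s$. So at most $2d\rho^j/r\le d/4$ blocks are of this kind.

By Markov's inequality, the probability that at least $d/4$ blocks are of kind (i) or (ii) is at most $48/\alpha$. A union bound over $s\in D$ finishes this case.

*Proof for $d=1$.* Here $B=\ell+1$. Let $P_\theta(\cdot|z)$ be the law of the next context after the pair $z$, and let $\bar P=\mathbb E_\theta P_\theta$. Define a *reference environment*: after context $x$ and action $a$, it draws the reward and next context from $R(z)\otimes\bar P(\cdot|z)$, where $z=(\lambda(x),a)$. It does not depend on $\theta$.

First consider an adversary with no budget that displays the reference environment. While the displayed and true histories of the current episode agree, it couples their next outcomes maximally. Once they differ, it simulates the rest of the episode independently. The displayed process is then independent of $\theta$.

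Let $\tilde T_j$ count the episodes in which some displayed pair $(\lambda(x),a)$ lies outside $W_j$. Let $\sigma$ be the first episode after which $\tilde T_j\ge2B\rho^j$ for some $1\le j<m$, or $K$ if there is none. At time $\sigma$, we have $\tilde T_j\le3B\rho^j$ for all $1\le j<m$.

Call an episode *bad* if it is corrupted or if its displayed trajectory probes a secret cell. By independence, the expected number of displayed probes of secrets by time $\sigma$ is at most $\sum_s\mathbb E\tilde T_{j(s)}/n_s$.

At any other step where the two histories still agree, (P2) shows that the true outcome has law $R(z)\otimes P_\theta(\cdot|z)$. The coupling then fails with probability at most
$$\sum_s\big|p(s'|z)q_s'-p(s|z)q_s\big|\le\sum_s\frac{\mathbf 1\{z\notin W_{j(s)}\}}{n_s},$$
where the sums run over the states of $D$ in the next layer, and the inequality uses (P1). So the expected number of bad episodes by time $\sigma$ is at most
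$$2\sum_{s\in D}\frac{\mathbb E\tilde T_{j(s)}}{n_s}\le\frac{6SB}{\alpha}.$$
By Markov's inequality, with probability at least $1/2$ there are at most $\ell$ of them. On this event, no secret is exposed by time $\sigma$.

An episode that is not bad, and whose true trajectory stays in $W_j$, meets no secret cell, by (P2). So its displayed pairs also stay in $W_j$. Hence $\tilde T_j\le T_j+\ell$ at time $\sigma$. If $\sigma<K$, then some $T_j\ge B\rho^j$. In either case, $\tau_0\le\sigma$.

The actual adversary follows the unlimited one, but stops permanently before it would corrupt an $(\ell+1)$-st episode. On the event above, the two coincide up to time $\sigma$. ∎

### B.3. Proof of Theorem 2

Let $\tau$ be the earlier of $\tau_0$ and the first episode after which some $s\in D$ has at least $d/2$ exposed cells. All counts below are taken at time $\tau$. Lemma 4 gives $\mathbb E\Phi\ge1/2$.

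**Visits to the better states are costly.** For $s\in D_j$, let $G_s$ count the visits to $s'$. Let $Y_s$ count the emissions of secret cells of $s$ that were unexposed at the start of their episode. Then $\mathbb EY_s\ge(d/2)q'_s\,\mathbb EG_s$.

Each such emission is followed by a probe or, by (P2), by a suboptimal action. There are at most $B$ probes of unexposed secrets of $s$, so $Y_s\le T_1+B$. Since $n_s\le2\alpha\rho^j$,
$$\frac{\mathbb EG_s}{\kappa_s}\le\frac{4\alpha\rho^j}{w}\,(\mathbb ET_1+B).\tag{8}$$

**Leaving $W_{j+1}$ leads to such visits.** Fix $1\le j<m$, and let $U=\{(s,a)\in W_j:s\notin D_j\}$. Working backward from the last layer, call a pair *safe* if it lies in $U$ and each of its non-dummy successors has a safe pair. The safe pairs that can be reached from $s_1$ through safe pairs form a closed subset of $U$. So an episode that leaves $W_{j+1}$ must use an unsafe pair.

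Let $p_{\min}$ be the least positive transition probability. After an unsafe pair in $U$, with probability at least $p_{\min}$ the next state has only unsafe pairs. So after any unsafe pair, whatever the agent does, the episode leaves $W_j$ or visits $D_j$ with probability at least $p_{\min}^H$.

By condition 1, the expected number of visits to $s\in D_j$ from pairs in $W_j$ is at most $\mathbb EG_s/\kappa_s$. With $c_0=p_{\min}^{-H}$, inequality (8) gives
$$\mathbb ET_{j+1}\le c_0\,\mathbb ET_j+\frac{4\alpha c_0S}{w}\,\rho^j\,(\mathbb ET_1+B).\tag{9}$$

**Summing over levels.** Put $c_1=1+4\alpha c_0Sm/w$, and suppose $\rho\ge8c_1$. Divide (9) by $B\rho^{j+1}$, sum over $j$, and add the first term of $\mathbb E\Phi$. This gives
$$\mathbb E\Phi\le\frac{c_0}{\rho}\,\mathbb E\Phi+c_1\,\frac{\mathbb ET_1+B}{B\rho}.$$
Since $c_0/\rho\le1/2$ and $\mathbb E\Phi\ge1/2$,
$$\mathbb ET_1\ge\frac{B\rho}{4c_1}-B\ge\frac{B\rho}{8c_1}.$$

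The regret equals the expected sum of the gaps $V^*(s)-Q^*(s,a)$ along the true trajectories. Every episode that leaves $W_1$ uses a suboptimal pair. So the regret averaged over $\theta$, and hence the regret for some $\theta$, is
$$\Omega_M(B\rho)=\Omega_M\big(B^{1-1/m}K^{1/m}\big).$$

**Choosing the parameters.** Let $B_{\max}=\lfloor K/(8c_1)^m\rfloor$, which is at least $1$ for large $K$. Consider the two choices
$$(d,\ell)=\Big(\min\Big\{B_{\max},\Big\lfloor\frac{L}{S\log(2\alpha K)}\Big\rfloor\Big\},\ 0\Big),\qquad (d,\ell)=\big(1,\ \min\{B_{\max}-1,\lfloor C/H\rfloor\}\big).$$
Both give $\rho\ge8c_1$. Both satisfy $\log|\mathcal F|\le L$ by (7), and both corrupt at most $H\ell\le C$ steps. The larger of the two values of $B$ is $\Omega_M(\min\{K,L/\log K+C\})$, which proves the lower bound.

If $L\le C\le K$, then $\beta=O(C)$, and Theorem 1 gives the matching upper bound. ∎
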